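# Multilevel Concentrator Location: A Constant Factor for Metrics, but Not for Their Powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic polynomial-time constant-factor approximation algorithm for the metric uncapacitated $k$-level concentrator location problem. The number $k$ is part of the input, every level has its own sites and opening costs, and the (large) constant does not depend on $k$. The previous ratio was exponential in $k$. We also show that the result does not extend to powers of metrics. If link costs are $p$-th powers of distances, for any fixed $p>1$, then no ratio independent of $k$ is possible unless P = NP, even without opening costs.

## 1 Introduction

Many distribution and communication networks are built in levels. Clients are linked to concentrators, these are linked to larger concentrators, and so on. With a single level, this is the *uncapacitated facility location problem* (`UFL`): open some facilities and link every client to one of them, minimizing the sum of opening costs and link costs.

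There are two ways to charge for links when there are $k$ levels. In the *$k$-level facility location problem* ($k$-`UFL`), each client pays for every link on its route. In the *$k$-level concentrator location problem* ($k$-`LCLP`), a link is paid for once, however many routes use it. Fleischer, Li, Tian, and Zhu [8] gave $O(\ln^k n)$-approximations for the non-metric versions of both problems, where $n$ is the number of clients.

The metric versions have fared differently. Metric $k$-`UFL` has a 3-approximation for all $k$ [1], whereas the known ratio for metric $k$-`LCLP` grows exponentially with $k$. We show that this growth can be removed entirely, and that some growth is unavoidable once distances are raised to a power greater than one.

Section 2 defines the problems, and Section 3 describes earlier work and our results. Section 4 develops a linear relaxation, which is rounded in Section 5. Section 6 proves the lower bound, and Section 7 lists open problems.

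## 2 The Models

### 2.1 Concentrator Location

An instance of metric $k$-`LCLP` consists of disjoint nonempty sets $\mathcal C,\mathcal F_1,\dots,\mathcal F_k$ of clients and sites, a metric $d$ on their union, and an opening cost $f(i)\ge0$ for each site. All numbers are rational, and distinct nodes may be at distance zero. With $V_0=\mathcal C$, we must choose nonempty sets $V_t\subseteq\mathcal F_t$ minimizing

$$\sum_{t=0}^{k-1}\sum_{v\in V_t}d(v,V_{t+1})+\sum_{t=1}^k\sum_{i\in V_t}f(i).$$

We write $OPT$ for the minimum and $n=|\mathcal C|$. The set of *clients* within distance $r$ of $x$ is $B(x,r)$. The distance to the empty set is infinite.

### 2.2 Variants

In the *mixed problem*, a used link $(u,v)$ costs $d(u,v)$ once, plus $\beta d(u,v)$ for each client routed through it, where $\beta\ge0$ is given. This combines the objectives of $k$-`LCLP` and $k$-`UFL`.

In $k$-`LCLP`$^p$, a link costs $d(u,v)^p$, a common model for the energy of wireless transmission. For $0<p\le1$ these costs again form a metric.

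Suppose that there are no opening costs, that $\mathcal F_1,\dots,\mathcal F_{k-1}$ are copies of $\mathcal C$, and that $\mathcal F_k$ is a copy of one client, the root. We then obtain the *$k$-hop spanning tree problem*, which asks for a cheapest spanning tree of depth at most $k$.

## 3 Background and New Results

### 3.1 Metric Link Costs

Shmoys, Tardos, and Aardal [14] gave the first constant ratio for metric `UFL`, and Zhang [16] studied two-level problems. For metric $k$-`LCLP` with general $k$, the best bound we know of is due to Drexl [6] and is exponential in $k$. Kantor and Peleg [11] obtained a ratio exponential in $k$ when only the top level has opening costs. For metric $k$-hop spanning trees, Althaus *et al.* [2] achieved $O(\log n)$. Even on a line, depth and weight trade off in a nontrivial way [5].

We give a deterministic $O(1)$-approximation for metric $k$-`LCLP` with arbitrary sites and opening costs on every level (Theorem 1). Its running time is polynomial even when $k$ is part of the input. A constant ratio for the metric mixed problem follows (Theorem 2). The constants are very large, and we have not tried to optimize them.

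The algorithm works down through the levels, and each client's distance to the network shrinks as it proceeds. Large reductions of this distance are paid for by a dual ascent modeled on that of Jain and Vazirani [10]. The dual values of one level serve as connection costs for the next. The usual factor of 3 affects only distances, so it does not compound.

Small reductions are harder to pay for, because one optimal link can help at many distance scales. We charge them to a family of balls, a device familiar from Steiner tree analyses [9].

Level-dependent sites cause a further difficulty: a chain of links that is cheap on some levels may be expensive on others. We therefore extract two kinds of paths from the linear program, one with few links and one that is affordable on high levels. The key step, Lemma 5, shows that no single path needs to have both properties.

### 3.2 Non-Metric Link Costs

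With arbitrary link costs, $k$-`LCLP` is the directed Steiner tree problem on layered graphs. It has an $O(k\log n)$-approximation in time exponential in $k$ [13]. Under the Satisfiability Hypothesis, no deterministic polynomial-time algorithm has a polylogarithmic ratio for unbounded $k$; see [3] and the concurrent work cited there. Powers of metrics are an intermediate case, for which Kantor and Peleg [11] obtained, in their model, a ratio depending only on $p$ and $k$.

We prove that for every $p>1$ the ratio must depend on $k$ unless P = NP, already for $k$-hop spanning trees in general metrics (Theorem 3). The reduction adapts the construction of Chuzhoy, Gupta, Naor, and Sinha [4] for priority Steiner trees, simulating priorities by hop bounds. Thus, if P ≠ NP, then $k$-`LCLP`$^p$ has a ratio independent of $k$ exactly when $p\le1$.

## 4 A Linear Relaxation

### 4.1 Schedules

A *route* from a client $x$ to level $t$ is a sequence $x,v_1,\dots,v_t$ with $v_i\in\mathcal F_i$. Its cost includes its links and opening costs. Let $w_x(t)$ be the least such cost, with $w_x(0)=0$, and let $W_x=w_x(k)$.

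If all $W_x$ are zero, the cheapest routes form an optimal solution. Otherwise, scale the costs to integers, multiply them by $nk$, and add 1 to the distance between any two distinct nodes. Some optimal solution has at most $nk$ links, so this loses a factor of at most 2. From now on, distinct nodes are at distance at least 1, and $OPT\ge n$.

A *schedule* consists of sets $S_t\subseteq\mathcal F_t$ and a *label* $\lambda(x)\in\{0,\dots,k\}$ for each client. Informally, $x$ follows a route of its own up to level $\lambda(x)$ and then joins a client with a higher label. Put $A_t=\{x:\lambda(x)\ge t\}$ and, for $1\le t\le k$,

$$m_x(t)=\min\{w_x(t),\max\{w_x(t-1),d(x,S_t)\}\},$$

$$D_x(t)=\min\{W_x,\max\{m_x(t),d(x,A_t)\}\}.$$

Let $D_x(0)=0$ and $m_x(k+1)=D_x(k+1)=W_x$. The functions $w$, $m$, and $D$ are nondecreasing in $t$ and 1-Lipschitz in $x$. Also, $w_x(t-1)\le m_x(t)\le D_x(t)$ and $D_x(1)\ge1$. The *cost* of the schedule is

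$$\sum_t\sum_{i\in S_t}f(i)+\sum_xD_x(\lambda(x)+1).$$

**Lemma 1.** *Some schedule costs at most $3\,OPT$. Conversely, a schedule of cost $Z$ can be turned in polynomial time into a solution of cost $O(Z)$.*

*Proof.* View an optimal solution as a forest whose leaves are the clients, and put $S_t=V_t$. Each client owns itself. The owner of a facility is, among the owners of its children, one whose route to it in the forest is cheapest. Let $\lambda(x)$ be the highest level on which $x$ owns a node. Let $\pi_x$ be the cost of the nodes owned by $x$ and of their upward links, so that $\sum_x\pi_x\le OPT$.

If $\lambda(x)=k$, then $W_x\le\pi_x$. Otherwise, the parent of the highest node of $x$ is within $\pi_x$ of both $x$ and its own owner. Moreover, $w_x(\lambda(x))\le\pi_x$. In both cases $D_x(\lambda(x)+1)\le2\pi_x$, which proves the first claim.

For the converse, put $P_x=D_x(\lambda(x)+1)$. If $P_x=W_x$, let $\ell_x=k$. Otherwise let $\ell_x=\lambda(x)<k$, and choose $x'\in A_{\ell_x+1}$ within $P_x$ of $x$. In both cases $w_x(\ell_x)\le P_x$.

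We build a route from $x$ to level $\ell_x$ whose node on level $t$ is within $2m_x(t)$ of $x$. Split $\{1,\dots,\ell_x\}$ into maximal intervals on which $\lfloor\log_2w_x(t)\rfloor$ is constant. On an interval $[a,b]$, use the nodes of a cheapest route to level $b$. They are within $2w_x(a)$ of $x$. This suffices for $t>a$, and for $t=a$ if $m_x(a)=w_x(a)$. Otherwise $d(x,S_a)\le m_x(a)$, and on level $a$ we use the nearest site of $S_a$ instead.

Apart from opening costs in the sets $S_t$, the interval and the link entering it cost $O(w_x(b))$. These costs sum to $O(P_x)$. Finally, if $\ell_x<k$, link the end of this route to the node on level $\ell_x+1$ of the route of $x'$. Since $m_{x'}(\ell_x+1)\le2P_x$, this link has length at most $7P_x$. □

### 4.2 The Linear Program

Let $R=\{\frac12,1,2,4,\dots\}$, ending at the first power of two that is at least $\max_xW_x$. A *hop* is a pair $(u,c)\in\mathcal C\times R$. For $r<s$ in $R$, an *$(x,r,s)$-path* is a sequence of hops $(u_0,c_0),\dots,(u_q,c_q)$ such that

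$$u_0\in B(x,r),\qquad u_i\in B(x,s),\qquad d(u_i,u_{i+1})\le c_i,\qquad d(x,u_q)+c_q>s.$$

In particular, $\sum_ic_i>s-r$.

The program has a variable $y_i\ge0$ for each site and a variable $z(u,c)\ge0$ for each hop. For every client $x$ and $r\in R$, it also specifies the distribution of a random variable $H(x,r)\in\{0,\dots,k+1\}$. It minimizes $\sum_if(i)y_i+\sum_{(u,c)}c\,z(u,c)$ subject to the following constraints.

- **(L1)** $H(x,\frac12)=0$, and $H(x,r)=k+1$ if $r\ge W_x$. For $t\ge1$, the event $H(x,r)\ge t$ is impossible if $r<w_x(t-1)$.
- **(L2)** If $r+d(x,x')\le s$, then $\Pr[H(x,r)\ge t]\le\Pr[H(x',s)\ge t]$ for all $t$.
- **(L3)** If $t\le k$ and $r<w_x(t)$, then $\Pr[H(x,r)\ge t]\le\sum_{i\in\mathcal F_t:\,d(x,i)\le r}y_i$.
- **(L4)** If $r<s<W_x$, there is a joint distribution of $H(x,r)$, $H(x,s)$, and an $(x,r,s)$-path with at most $H(x,s)-H(x,r)+1$ hops. Every hop $(u,c)$ of the path has $c\ge w_u(H(x,r))$, and the expected number of occurrences of $(u,c)$ is at most $z(u,c)$.

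To express (L4) linearly, take for each pair of values $t\le t'$ a flow through $t'-t+1$ layers of permitted hops, where a path may end in any layer. The flow values must have the prescribed marginals, and the total flow through all copies of a hop is bounded by $z$. The program has polynomial size, and its flows decompose into polynomially many paths. Let $LP$ be its optimal value.

**Lemma 2.** $LP\le6\,OPT$.

*Proof.* Take the schedule of Lemma 1. Let $y$ indicate the sets $S_t$. Let $c(u)$ be $D_u(\lambda(u)+1)$ rounded up to $R$, and let $z$ indicate the hops $(u,c(u))$. The objective value is at most $6\,OPT$. Set $H(x,r)=\max\{t:D_x(t)\le r\}$. Then (L1)–(L3) follow from the definitions of $m$ and $D$.

For (L4), let $t=H(x,r)$ and $t'=H(x,s)$. As $r<W_x$, there is a client $u_0\in A_t\cap B(x,r)$. Given $u_i$, stop if $d(x,u_i)+c(u_i)>s$. Otherwise $D_x(\lambda(u_i)+1)\le s$, so $\lambda(u_i)<t'$. Furthermore $c(u_i)<W_{u_i}$, so some client $u_{i+1}$ with a higher label lies within $c(u_i)$ of $u_i$. The path therefore has at most $t'-t+1$ hops, and $c(u_i)\ge w_{u_i}(\lambda(u_i))\ge w_{u_i}(t)$. □

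### 4.3 Target Labels

Fix an optimal solution of the program. Let $h(x,r)$ be the mean of the *lower half* of the distribution of $H(x,r)$. Equivalently, it is the least conditional expectation of $H(x,r)$ on an event of probability $\frac12$, where atoms may be split.

**Lemma 3.** *The function $h$ has the following properties.*

1. *If $r+d(x,x')\le s$, then $h(x,r)\le h(x',s)$. We have $h(x,\frac12)=0$. Also, $h(x,r)=k+1$ for $r\ge W_x$, and $h(x,r)\le k$ otherwise.*
2. *For $r<s<W_x$ there are two random $(x,r,s)$-paths, each using every hop $(u,c)$ at most $2z(u,c)$ times in expectation. The* early path *has at most $h(x,s)-h(x,r)+1$ hops in expectation. Every hop $(u,c)$ of the* late path *has $c\ge w_u(t)$ for all integers $0\le t\le h(x,r)$.*
3. *We can compute sets $S_t$ of total opening cost at most $2LP$ such that, for $1\le t\le k$, the inequality $h(x,r)>t-1$ implies $m_x(t)\le3r$.*

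*Proof.* Part 1 follows from (L1) and (L2).

For the early path, condition (L4) on the lower half of $H(x,s)$. The conditional mean of $H(x,s)$ is then $h(x,s)$, and that of $H(x,r)$ is at least $h(x,r)$. For the late path, condition on $H(x,r)\ge h(x,r)$, which has probability at least $\frac12$.

Part 3 uses filtering as in [14]. Fix $t$, and let $r_x$ be the least $r$ with $h(x,r)>t-1$. Then $\Pr[H(x,r_x)\ge t]\ge\frac12$, so $w_x(t-1)\le r_x$. Clients with $r_x\ge w_x(t)$ need nothing. For any other client, the sites of $\mathcal F_t$ within $r_x$ have $y$-value at least $\frac12$.

Scan these sets of sites by increasing $r_x$, keep each one that is disjoint from those already kept, and put its cheapest site into $S_t$. This costs at most $2\sum_{i\in\mathcal F_t}f(i)y_i$, and every scanned client has $d(x,S_t)\le3r_x$. □

## 5 Approximating Metric $k$-`LCLP`

We use the sets $S_t$ of Lemma 3, which fixes $m$. It remains to choose the labels.

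For real $a$ with $0<a\le k+1$, let $\rho_x(a)$ be the least $r\in R$ with $h(x,r)\ge a$. For an integer $1\le t\le k+1$, let $\rho_x^-(t)$ be the least $r\in R$ with $h(x,r)>t-1$. Thus $1\le\rho_x^-(t)\le\rho_x(t)$.

All labels start at zero. To *promote $x$ to $t$* means to replace $\lambda(x)$ by $\max\{\lambda(x),t\}$. The *price* of this promotion is the final value of $D_x(t+1)$. The schedule costs at most $2LP+\sum_xD_x(1)$ plus the sum of all prices.

The algorithm runs in rounds $t=k,\dots,1$, applying the three rules given below. Round $t$ only promotes to labels at most $t$, so $A_{t+1}$ and $D_x(t+1)$ are final when it starts. We will prove the invariant

$$D_x(t)\le16\rho_x(t)\quad\text{for all }x. \tag{$I_t$}$$

It clearly holds for $t=k+1$.

### 5.1 Balls and Tours

The construction in this subsection is carried out before the first round.

Let $r\in R$ with $r\ge1$. A client $x$ is *$r$-dominant* if $2r<W_x$ and

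$$h(x',r/2)<h(x,r)+2\quad\text{for all }x'\in B(x,8r).$$

Scan the $r$-dominant clients by decreasing $h(x,r)$, keeping each one that is farther than $8r$ from those already kept. If $x$ is kept, we call $b=(x,r)$ a *ball* of radius $r$. Its early and late paths are those for $(x,r,2r)$. A given hop occurs on such paths for at most one ball of each radius.

The *window* of $b$ is $g=h(x,2r)-h(x,r)$. With probability at least $\frac12$, the early path has at most $2g+1$ hops. The ball is *short* if $g<10$, and *long* otherwise. For a long ball, put $\tau_b=\lfloor h(x,2r)\rfloor-2$.

Divide the long balls into four *classes* according to $\log_2r\bmod4$. Distinct radii in a class differ by a factor of at least 16. For $b=(x,r)$ and $b'=(x',r')$ in the same class, dominance gives

$$r'<r\ \text{ and }\ d(x,x')\le8r\quad\Longrightarrow\quad\tau_{b'}<h(x,r). \tag{1}$$

We process each class by increasing radius and *mark* some of its balls. The *candidates* of $b=(x,r)$ are the marked balls of its class that have smaller radius, have their center in $B(x,4r)$, and have no parent of radius less than $r$. If $b$ is marked, it becomes the parent of all its candidates. Balls of equal radius have disjoint sets of candidates, so parents are unique.

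The *territory* of a marked ball $(x',r')$ is $B(x',5r')$. It contains the territories of its children, because $4r'+5r'/16\le5r'$.

**Lemma 4.** *Let $b=(x,r)$ be long, and let $b'=(x',r')$ be a marked ball of its class with $r'<r$. If $u\in B(x,2r)\cap B(x',2r')$, then $b'$ or one of its ancestors is a candidate of $b$ whose territory contains $u$.*

*Proof.* Among $b'$ and its ancestors, take the largest ball of radius less than $r$. Its territory contains $u$, so its center is within $2r+5r/16\le4r$ of $x$. □

A *tour* for $b=(x,r)$ is a sequence of at most $4g/3$ distinct candidates $(x_i,r_i)$ with

$$m_{x_i}(\tau_b)\le3r_i,\qquad \frac r{44}\le\sum_ir_i\le\frac r9,\qquad\sum_id(x_i,x_{i+1})\le2r. \tag{2}$$

We try to find a tour as follows, and mark $b$ if the attempt fails.

Call a hop $(u,c)$ *tiny* if $c<r/(12g)$. A hop that is not tiny is *covered* by a candidate $(x',r')$ if $c\le r'$ and $u$ lies in its territory. The remaining hops are *fresh*. The *fresh weight* of a path is the sum of $\min\{c,r\}$ over its fresh hops.

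If every early path with at most $2g+1$ hops has fresh weight greater than $r/4$, we mark $b$ with *type 1*. Otherwise, take such a path of fresh weight at most $r/4$. The values $c$ of its tiny and fresh hops sum to at most $r/2$.

Walk along this path. On meeting a covered hop, record a candidate $(x_i,r_i)$ covering it, and continue just after the last hop covered by that candidate. The skipped part starts and ends in the territory, and its last hop has $c\le r_i$. It thus accounts for a displacement of at most $11r_i$. The whole path, including its last hop, has displacement greater than $r$. Hence the recorded candidates, which are distinct, have total radius at least $r/22$.

Keep the shortest prefix of total radius at least $r/22$. Its total radius is at most $r/22+r/16\le r/9$. Every member has radius at least $r/(12g)$, so there are at most $4g/3$ members. The distances between consecutive centers sum to at most $r/2+11r/9\le2r$.

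Now discard the members with $m_{x_i}(\tau_b)>3r_i$. If total radius at least $r/44$ remains, we have a tour. Otherwise, we mark $b$ with *type 2*.

**Lemma 5.** *The radii of all short balls and all marked balls sum to $O(LP)$.*

*Proof.* With probability at least $\frac12$, the early path of a short ball $(x,r)$ contains a hop with $c>r/21$. The hops with $u\in B(x,2r)$ and $c>r/21$ therefore have total $z$-value at least $\frac14$. For a fixed hop, the radii $r<21c$ sum to at most $42c$. Thus the short balls have total radius at most $168LP$.

The early path of a ball of type 1 has expected fresh weight at least $r/8$. Fix a hop $(u,c)$, and consider the marked balls on whose early paths it occurs as a fresh hop. By Lemma 4, each class contains at most one such ball with $r\ge c$. The radii less than $c$ sum to at most $c$. Hence $\min\{c,r\}$ sums to at most $5c$ over these balls, and the balls of type 1 have total radius at most $8\cdot2\cdot5\,LP$.

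Call a marked ball $(x',r')$ *bad* if it has a parent $b$ with $m_{x'}(\tau_b)>3r'$. A ball of type 2 and radius $r$ has bad children of total radius at least $r/44$. It therefore suffices to bound the total radius of the bad balls.

We claim that a hop $(u,c)$ occurs on the late paths of at most two bad balls of radius at least $c$ in each class. Suppose there are three, $b_i=(x_i,r_i)$, with $r_1>r_2>r_3\ge c$. By Lemma 4, $b_3$ is a descendant of $b_2$, which is a descendant of $b_1$. The parent $b$ of $b_3$ is thus a proper descendant of $b_1$, and (1) gives $\tau_b<h(x_1,r_1)$. Since the hop occurs on a late path of $b_1$,

$$m_u(\tau_b)\le w_u(\tau_b)\le c\le r_3.$$

As $d(u,x_3)\le2r_3$, it follows that $m_{x_3}(\tau_b)\le3r_3$. This contradicts the assumption that $b_3$ is bad.

So $\min\{c,r\}$ sums to at most $8c+c$ over the bad balls whose late paths use a given hop. On every late path of a ball of radius $r$, the values $\min\{c,r\}$ sum to at least $r$. The bad balls therefore have total radius at most $18LP$. □

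### 5.2 Small Steps

**Rule 1.** In round $t$, for each short ball $(x,r)$ with $x\notin A_{t+1}$ and $D_x(t+1)\le136r$, promote $x$ to $t$.

**Rule 2.** A long ball $b=(x,r)$ *fires* in round $\tau_b-1$ if $d(x,A_{\tau_b})>4r$. If it fires and is marked, promote $x$ to $\tau_b-1$. If it fires and is unmarked, cut its tour into at most three consecutive parts with at most $\lceil g/2\rceil$ members each. Promote the center of the $i$-th member of each part to $\tau_b-i$.

Every label used for $b$ exceeds $h(x,2r)-4-g/2\ge h(x,r)+1$. Whether or not $b$ fires, we obtain

$$d(x,A_t)\le4r\quad\text{for all }t\le h(x,r)+1. \tag{3}$$

**Lemma 6.** *If all invariants $(I_t)$ hold, the promotions of Rules 1 and 2 have total price $O(LP)$.*

*Proof.* Rule 1 applies to each short ball at most once, at price at most $136r$.

Let $b=(x,r)$ fire. Since $\rho_x(\tau_b)\le2r$, we have $D_x(\tau_b)\le32r$. This bounds the price if $b$ is marked. If $b$ is unmarked, the first member of each part has price at most $36r$. Any other member has price at most $3r_i+d(x_{i-1},x_i)$. By (2), the total is $O(r)$, and hence at most a constant times the total radius of the tour.

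By Lemma 5, it remains to show that the tours of firing balls are disjoint. Suppose the tours of firing balls $b=(x,r)$ and $b'=(x',r')$ share a member with center $u$. The two balls lie in the same class and have different radii, say $r'<r$. Since $d(x,x')\le8r$, (1) gives $\tau_{b'}<h(x,r)$. Thus $b$ fires first and puts $u$ into $A_{\tau_{b'}}$. But $d(x',u)\le4r'$, so $b'$ does not fire, a contradiction. □

**Lemma 7.** *Let $1\le t\le k$ and assume $(I_{t+1})$. If $r\in R$, $r\ge\rho_x^-(t)$, and $D_x(t+1)\le128r$, then $D_x(t)\le16r$.*

*Proof.* This is immediate if $W_x\le2r$, so assume $W_x>2r$.

If $x$ is not $r$-dominant, some $x'\in B(x,8r)$ has $h(x',r/2)\ge h(x,r)+2>t+1$. Then $D_{x'}(t+1)\le8r$ by the invariant, and $D_x(t)\le D_x(t+1)\le16r$.

If $x$ is $r$-dominant, there is a ball $(x',r)$ with $d(x,x')\le8r$ and $h(x',r)\ge h(x,r)>t-1$. If this ball is short, Rule 1 ensures $x'\in A_t$. If it is long, (3) applies. Either way $d(x,A_t)\le12r$, and $m_x(t)\le3r$ by Lemma 3. □

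### 5.3 Large Steps

We give each client budgets $\alpha_x(t,J)$, for $1\le t\le k+1$ and $J\in R$, which are nondecreasing in $J$. They are computed before the first round, starting from $\alpha_x(1,J)=J$. For real $r\ge0$, let $\bar r$ be $r$ rounded up to $R$, and define

$$v_x(t,r)=\begin{cases}\alpha_x\big(t,\max\{\bar r,\rho_x^-(t)\}\big)&\text{if }r\le\rho_x(t),\\ \infty&\text{otherwise.}\end{cases}$$

Given the budgets for $t$, put $\alpha_x(t+1,J)=v_x(t,0)$ for $J\le2$. For the larger $J\in R$, in increasing order, run the following ascent.

Each client has a value $a_x$, initially $\alpha_x(t+1,J/2)$. Its *contribution* to a client $u$ is

$$\big(a_x-\max\{\alpha_x(t+1,J/2),\,v_x(t,d(x,u))\}\big)^+.$$

We call $x$ a *contributor* of $u$ if this is positive, and we call $u$ *$J$-tight* if the contributions to it sum to $J$. The ascent has phases $r=\frac12,1,\dots,J/8$. In phase $r$, take the clients one at a time. Raise $a_x$ as long as $a_x<v_x(t,2r)$ and $B(x,r)$ contains no $J$-tight client. At the end, set $\alpha_x(t+1,J)=a_x$.

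A client raised in phase $r$ contributes only within distance $r$. Hence the contributions to any client never exceed $J$. The values stay finite, because a rising client contributes to itself. Summing over the ascents up to $J$, we get, for all $x$ and $u$,

$$\alpha_x(t+1,J)\le v_x(t,J/4),\qquad\sum_{x'}\big(\alpha_{x'}(t+1,J)-v_{x'}(t,d(x',u))\big)^+\le2J. \tag{4}$$

If $u$ becomes tight in phase $r$, we call $r$ its *range*. All its contributors lie in $B(u,r)$. For each client $x$, one of the following holds:

- **(a)** $\alpha_x(t+1,J)\ge v_x(t,J/4)$;
- **(b)** for some $r\le J/8$, we have $\alpha_x(t+1,J)\ge v_x(t,r)$, and $B(x,r)$ contains a $J$-tight client of range at most $r$.

Indeed, (b) holds for the first phase $r$ at whose end $B(x,r)$ contains a tight client, and (a) holds if there is no such phase.

**Rule 3.** In round $t$, for each $J\ge4$, consider the ascent that defined $\alpha(t+1,J)$. Scan by increasing range the $J$-tight clients $u$ with $15J<D_u(t+1)\le33J$. Select $u$ unless it shares a contributor with a client already selected for this $J$. Promote all selected clients to $t$.

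Define the potentials $\varphi_x(t)=v_x(t,D_x(t)/16)$ and $\Phi_t=\sum_x\varphi_x(t)$. Note that $(I_t)$ holds exactly when $\Phi_t$ is finite.

**Lemma 8.** *If $(I_{t+1})$ holds, then so does $(I_t)$, and the promotions of Rule 3 in round $t$ have total price at most $33(\Phi_{t+1}-\Phi_t)$.*

*Proof.* We have $m_x(t)\le3\rho_x^-(t)$, and $v_x(t,\cdot)$ is constant on $[0,\rho_x^-(t)]$. Therefore

$$d(x,A_t)\le16r\quad\Longrightarrow\quad\varphi_x(t)\le v_x(t,r). \tag{5}$$

Let $\sigma_x$ be $D_x(t+1)/16$ rounded up to $R$. We claim that

$$\varphi_x(t)\le\alpha_x(t+1,\sigma_x)\le\varphi_x(t+1). \tag{6}$$

The second inequality holds by definition. If $\sigma_x\le4$, Lemma 7 with $r=\rho_x^-(t)$ gives $\varphi_x(t)=v_x(t,0)$, which proves the first.

Otherwise, put $J=\sigma_x/2$, so that $16J<D_x(t+1)\le32J$. In case (a), Lemma 7 with $r=\max\{J/4,\rho_x^-(t)\}$ gives $\varphi_x(t)\le v_x(t,J/4)$. In case (b), the tight client is within $J/8$ of $x$, so Rule 3 scans it. It is either selected or shares a contributor with a selected client of no larger range. Thus $d(x,A_t)\le3r$, and (5) applies. This proves (6), and with it $(I_t)$.

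Now suppose $x$ contributes to a client $u$ selected for $J$. Then $D_x(t+1)>14J$, so $J\le\sigma_x$. The contribution is the length of the part of the interval $[\alpha_x(t+1,J/2),\alpha_x(t+1,J)]$ above $v_x(t,d(x,u))$. By (5), this part lies above $\varphi_x(t)$.

For each $J$, the client $x$ contributes to at most one selected client, and the intervals for different $J$ do not overlap. By (6), its contributions to selected clients sum to at most $\varphi_x(t+1)-\varphi_x(t)$. A client selected for $J$ receives contributions totaling $J$ and has price at most $33J$. □

**Lemma 9.** $\Phi_{k+1}\le n+40LP$.

*Proof.* Define a measure on the clients by $\mu_J(u)=2\sum_{c\ge J/2}z(u,c)$. Then $\sum_JJ\mu_J(\mathcal C)\le8LP$. For $r<J/2<W_x$, an $(x,r,J/2)$-path with just one hop has $u_0\in B(x,r)$ and $c_0\ge J/2$. Markov's inequality for the early path gives

$$1-h(x,J/2)+h(x,r)\le\mu_J(B(x,r)). \tag{7}$$

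We track the averages

$$\Psi_t=\sum_x\int_0^1\alpha_x\big(t,\rho_x(t-\theta)\big)\,d\theta.$$

For $0\le\theta<1$, the radius $\rho_x(t-\theta)$ lies between $\rho_x^-(t)$ and $\rho_x(t)$. So the integrand equals $v_x(t,\rho_x(t-\theta))$. Since $\rho_x^-(k+1)=\rho_x(k+1)$, we have $\Psi_{k+1}=\Phi_{k+1}$.

For $J\ge2$, the equality $\rho_x(1-\theta)=J$ implies $\theta<1-h(x,J/2)$. By (7) with $r=\frac12$, these $\theta$ have measure at most $\mu_J(x)$. Hence $\Psi_1\le n+8LP$.

Next consider $\Psi_{t+1}-\Psi_t$. Its integrand is $\alpha_x(t+1,J)-v_x(t,r)$, where $J=\rho_x(t+1-\theta)$ and $r=\rho_x(t-\theta)$. By (4), this is positive only if $r\le J/8$. Let

$$\Theta_x(t,J)=\{\theta\in[0,1):\rho_x(t+1-\theta)=J,\ \rho_x(t-\theta)\le J/8\}.$$

Let $U(t,J)$ be the union of the sets $B(x,J/8)$ over all $x$ with $\Theta_x(t,J)\ne\emptyset$.

For $r\le J/8$, every $\theta\in\Theta_x(t,J)$ with $\rho_x(t-\theta)\le r$ satisfies

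$$t-h(x,r)\le\theta<t+1-h(x,J/2).$$

By (7), these $\theta$ have measure at most $\mu_J(B(x,r))$. Consequently, for every number $a$, the set of $\theta\in\Theta_x(t,J)$ with $v_x(t,\rho_x(t-\theta))<a$ has measure at most

$$\mu_J\big(\{u\in U(t,J):v_x(t,d(x,u))<a\}\big).$$

Integrating over $a<\alpha_x(t+1,J)$ and then using (4), we obtain

$$\Psi_{t+1}-\Psi_t\le\sum_J\sum_{u\in U(t,J)}\mu_J(u)\sum_x\big(\alpha_x(t+1,J)-v_x(t,d(x,u))\big)^+\le\sum_J2J\mu_J(U(t,J)).$$

Finally, if $u$ belongs to $U(t,J)$ because of the client $x$, then

$$t-1<h(x,J/8)\le h(u,J/4)\le h(x,J/2)<t+1.$$

For fixed $u$ and $J$, this leaves at most two values of $t$. Summing over $t$ gives $\Psi_{k+1}-\Psi_1\le32LP$. □

**Theorem 1.** *Metric $k$-*`LCLP`*, with $k$ part of the input, has a deterministic polynomial-time approximation algorithm whose ratio is an absolute constant.*

*Proof.* By Lemma 8, all invariants hold, and Rule 3 has total price at most $33(\Phi_{k+1}-\Phi_1)$. Also $\sum_xD_x(1)\le16\Phi_1$. By Lemmas 6 and 9, the schedule costs $O(n+LP)$, which is $O(OPT)$ by Lemma 2. Lemma 1 turns it into a solution of cost $O(OPT)$.

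The numbers of radii, balls, paths, and ascent steps are polynomial. All budgets are multiples of $\frac12$ of size $O(k\max R)$. Hence the running time is polynomial. □

### 5.4 Approximating the Mixed Problem

We combine Theorem 1 with the rerouting idea behind light approximate shortest-path trees [12].

**Theorem 2.** *The metric mixed problem has a polynomial-time approximation algorithm whose ratio is a constant independent of $k$ and $\beta$.*

*Proof.* Let $T$ be the forest given by Theorem 1. Open in addition the facilities of a 3-approximate solution of $k$-`UFL` with distances $\beta d$ [1]. Both solutions, in their own objectives, cost at most a constant times the mixed optimum. For any node $v$, let $\ell(v)$ be the least length of a sequence $v,v_1,\dots,v_k$ through these additional facilities, with $v_i\in\mathcal F_i$. The function $\ell$ is 1-Lipschitz.

Process the nodes $v$ of $T$ on levels $t=0,\dots,k-1$. Suppose some client still attached below $v$ has a path of length greater than $\ell(v)/2$ to the parent of $v$. Then detach $v$ and continue its route along $v_{t+1},\dots,v_k$, at length at most $\ell(v)$. The paths that cause detachments share no links, so the new links have at most twice the total length of $T$.

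Let $a$ be the length of the part of the final route of a client $x$ that lies in $T$. If this part is nonempty, its last link leaves a node $u$ that was not detached. Hence $a\le\ell(u)/2\le(\ell(x)+a)/2$, and so $a\le\ell(x)$. The rest of the route has length at most $\ell(x)+a$. The whole route therefore has length at most $3\ell(x)$. □

## 6 Lower Bounds for Powers of Metrics

We reduce from set cover. For every constant $\gamma$ there is a constant $\Delta$ such that set cover is NP-hard to approximate within $\gamma$, even if each set has at most $\Delta$ elements and each element lies in at most $\Delta$ sets. This is Feige's reduction [7] with constant parameters; see also [15].

Fix $p>1$. Take such an instance, with $\nu$ elements, no empty sets, and optimum $\kappa\ge\nu/\Delta$. Color the elements with $1,\dots,q$, where $q=\Delta^2$, so that the elements of any one set have distinct colors. Put

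$$M=2\Delta,\qquad L=M^q,\qquad\Lambda=\Delta L,\qquad\eta=1/(3\Delta^2).$$

Starting from $\ell_q=1$, choose positive integers $N_q,\ell_{q-1},N_{q-1},\dots,\ell_0,N_0$, in this order, such that $N_q\le\dots\le N_0$ and

$$\frac{\ell_i^p}{N_i^{p-1}}\le\eta,\qquad\frac{\ell_{i-1}^p}{(L+N_i+1)^{p-1}}\ge\Lambda. \tag{8}$$

This is possible because $p>1$. Let $k=2N_0+L+1$ and $b=\lceil2k\Lambda/\eta\rceil$. An *$i$-cable* is a path of total length $\ell_i$ made of $N_i$ equal edges. Build a graph $G$ with root $o$ as follows.

- For each set $Q$, add a *track* $o=(Q,0),(Q,1),\dots,(Q,L)$ of unit edges. Join each $(Q,j)$ with $j\ge1$ to $o$ by a 0-cable.
- For each element $e$ of color $i$, and each $0<j<L$ divisible by $M^{i-1}$ but not by $M^i$, add a *hub* $(e,j)$. Join it by an $i$-cable to $(Q,j)$ for every set $Q\ni e$.
- Below each hub of color $i$, add a complete $b$-ary tree of depth $\delta=k-L-N_i$. Give its edges at depth $a$ a rational length whose $p$-th power lies between $\eta/(2\delta b^a)$ and $\eta/(\delta b^a)$.

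Let $d$ be the shortest-path metric of $G$. All parameters depend only on $p$ and $\Delta$, so $G$ has linear size.

**Theorem 3.** *For every fixed $p>1$ and every constant $\gamma$, there is a $k$ such that it is NP-hard to approximate within $\gamma$ the $k$-hop spanning tree problem with link costs $d^p$, where $d$ is a general metric. The same therefore holds for $k$-*`LCLP`$^p$.

*Proof.* It suffices to show that the optimum for $G$ lies between $L\kappa/2$ and $2L\kappa$.

*Upper bound.* Buy the tracks of an optimal cover, and reach the other track vertices by their 0-cables. Reach each hub by a cable from a bought track, and buy the tree below it. Span the interior of each remaining cable along the cable, starting from $o$ for 0-cables and from the track otherwise. The depth is at most $k$. There are at most $3L\Delta\nu$ cables and trees, each costing at most $\eta$. The total cost is at most $2L\kappa$.

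*Lower bound.* Take a spanning tree of depth at most $k$ and cost $Z$. Direct its links away from $o$, and route each link along a shortest path in $G$. Call each track edge, cable, and $b$-ary tree a *piece*. Every link charges each piece the $p$-th power of the length that it travels inside that piece. The charges sum to at most $Z$. A cable or tree is *heavy* if it is charged at least $\Lambda$.

We first show that a hub of color $i$ whose tree is not heavy is reached from $o$ within $L+N_i+1$ links. Suppose it is not. Then the root path of each leaf below the hub descends the $\delta$ tree edges in fewer than $\delta$ links, so one link descends two consecutive edges. Consider a link whose highest descending edge in this tree has depth $a$. It charges the tree at least $\eta/(2\delta b^a)$, and it can play this role for at most a fraction $b^{-a-1}$ of the leaves. The tree is therefore charged at least $\eta b/(2\delta)\ge\Lambda$, a contradiction.

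Call an element $e$ *spoiled* if one of its hubs has a heavy tree, or if a heavy cable ends at some $(Q,j)$ with $j\ge1$ and $e\in Q$. A heavy piece spoils at most $\Delta$ elements. If $s$ elements are spoiled and $E$ track edges are used by links, then $Z\ge E+Ls$.

Let $e$ be unspoiled and of color $i$. Divide $[0,L]$ into *blocks* of length $M^i$, and each block into $M$ *gaps* of length $M^{i-1}$. There is a hub of $e$ between any two adjacent gaps of a block. Each such hub is joined to $o$ by a simple path of $G$ that is covered by at most $L+N_i+1$ links. By convexity and (8), any $i'$-cable with $i'<i$ on this path is heavy.

Follow this path from the hub. At positions strictly inside the block, all cables have index at most $i$. On a track whose set contains $e$, the path cannot take a cable of smaller index, since $e$ is unspoiled. The $i$-cables on such a track lead only to hubs of $e$. So the path reaches an end of the block using only tracks of sets containing $e$, and it crosses every gap on the way. It follows that all but at most one gap of each block is crossed on such a track, because two uncrossed gaps would enclose a hub.

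Choose $j\in\{1,\dots,L\}$ uniformly, and take all sets whose $j$-th track edge is used. Each unspoiled element is missed with probability at most $1/M$. Adding one set for every missed element gives a cover. Therefore

$$\kappa\le\frac EL+s+\frac\nu M\le\frac ZL+\frac\kappa2,$$

and $Z\ge L\kappa/2$. □

## 7 Conclusions

Metric concentrator location, like metric multilevel facility location, can be approximated within a factor that does not depend on the number of levels. Unless P = NP, this fails when distances are raised to any fixed power greater than one.

Our constant is far too large for practical use, and a small one would probably need a different algorithm. For $p>1$, we have not determined how fast the ratio must grow with $k$, and our lower bound does not cover points in the Euclidean plane. It would also be interesting to extend Theorem 2 to links whose cost is their length times an arbitrary nondecreasing concave function of their load.
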